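# Certifying Mechanistic Causality from Finite Horizons: A Four-Variable Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanistic explanation of time series requires dynamical systems with finitely many states, whereas a behavioral causality test looks only finitely many steps ahead. Suppose that a causal structure is consistent, over every finite horizon, with the behavior of a finite-order linear system. Must it be realizable by finite-order mechanisms? We show that the answer is always yes for at most four observed vector variables, with arbitrary dimensions, feedback loops and hidden inputs. The number four is sharp. We give a first-order system on five variables that a two-arrow structure explains with stable mechanisms of infinite order, and with none of finite order. With six variables and one arrow, no algorithm can tell whether finite-order mechanisms exist. For structures with one arrow, six is the smallest such number.

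## I. Introduction

### A. Background and Motivation

Liu, Huang, Li, Yang and Mei [1] call $\theta$ a mechanistic cause of $\psi$ when some state-space system, possibly with hidden inputs, produces $\psi$ from $\theta$. Their BeCaus test examines two-step continuation problems built from Hankel matrices. Under rank conditions on a linear time-invariant (LTI) system, it separates four causal structures on two variables.

The definition and the test concern different objects. The definition asks for a state-space mechanism. A finite horizon involves only the beginning of an impulse response, and every beginning is compatible with a state-space model. Longer horizons might therefore demand mechanisms of ever larger order, even though the observed system has a small order. We determine how many observed variables it takes for this to happen.

### B. Literature Review

*Dynamic networks:* Our network equations are those of [2], [3], which mainly study the uniqueness of mechanisms that are assumed to exist. Two known results show that structural constraints can obstruct realization. A structured transfer matrix need not have a structured stabilizable and detectable realization [4], and an optimal decentralized $H_\infty$ matching model need not be rational [5]. Our problem has neither a cost nor a stability constraint.

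*Latent causal structures:* Kela et al. [6] test a structure by splitting a covariance matrix into pieces supported on the children of the latent variables. Lemma 3 below is a counterpart for trajectory spaces. Dörfler et al. [7] prove that numerical identification in static linear models is $\forall\mathbb R$-hard, with the graph as part of the input. That problem is decidable.

*Subspaces and Diophantine equations:* Quadruples of subspaces have been classified [8]. For five subspaces, varieties of subrepresentations can be arbitrary projective varieties [9]. Low-rank matrix completion also encodes arbitrary polynomial equations [10], and Denef [11] proved such equations undecidable over real rational functions. Our six-variable construction uses Denef's elliptic-curve idea and classical encodings of arithmetic in linear algebra. Its new step is to place the whole encoding inside a single arrow of a fixed structure.

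### C. Statement of Contributions

Firstly, we prove that finite horizons certify finite-order mechanisms for every structure on at most four variables (Theorem 7). We show that this fails on five variables (Theorem 9).

Secondly, we introduce the *width* of a structure, which is at most its number of variables. The existence of finite-order mechanisms is decidable up to width four (Theorem 8). This class contains the five-variable counterexample.

Thirdly, we prove undecidability for a fixed structure with six variables and one arrow (Theorem 12). The observed system has order one, passes the tests at every horizon, and is explained by the reversed arrow.

| Structures | Do finite horizons always suffice? | Is finite-order realizability decidable? |
|---|---|---|
| At most 4 variables, or width at most 3 | Yes | Yes |
| Width 4 | No (5 variables) | Yes |
| Width 5 | No | No (6 variables, one arrow) |

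### D. Organization

Section II collects the tools, and Section III formulates the question. Section IV proves the positive results. Section V gives the two constructions, and Section VI concludes.

## II. Notations, Definitions, and Preliminaries

### A. Basic Notations

Let $\delta$ be the one-step delay, and put
$$K=\mathbb R(\delta),\qquad \hat K=\mathbb R((\delta)),\qquad \hat O=\mathbb R[[\delta]],\qquad O=K\cap\hat O .$$
Elements of $\hat K$ are signals that vanish in the far past. Matrices over $\hat O$ are causal convolution systems. Matrices over $O$ are those of *finite order*, that is, those with a finite-dimensional state-space realization. We write $\operatorname{row}M$ for the row space of $M$ and $\operatorname{col}$ for vertical stacking.

Limits are $\delta$-adic: two series are close when their difference lies in $\delta^N\hat O$ for a large $N$. Thus $K$ is dense in $\hat K$, and $\hat O$ is open. A subspace is *rational* if it is spanned by vectors over $K$. Subspaces converge if they have bases converging to a basis of the limit. We use two elementary facts.

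**(F1)** Rank does not drop under small perturbations. Consequently, a sum of convergent subspaces converges if it has the same dimension as the sum of the limits. Also, if the limits have zero intersection, then so do the subspaces eventually.

**(F2)** Suppose that consistent linear systems over $K$ converge to a system over $\hat K$, and that all the coefficient matrices, including the limit, have the same rank. Then each solution of the limit system is a limit of solutions over $K$. Indeed, one can fix a maximal nonzero minor, approximate the free unknowns, and apply Cramer's rule.

### B. Behavioral System Theory

All observed behaviors $\mathscr B$ are controllable, LTI and of finite order. Such a behavior has an image representation
$$w=M(\delta)\xi,\tag{1}$$
where $M$ is polynomial with $m$ columns and $\xi$ is free [12]. Its trajectories that start from rest form the space $M\hat K^m$, which determines $\mathscr B$.

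A record is *identifiable* if it comes with a depth $L$ exceeding the lag of $\mathscr B$, and its depth-$L$ Hankel matrix spans all trajectories of length $L$. The left kernel of that matrix gives a kernel representation of $\mathscr B$, from which $M$ can be computed [12], [13]. In statements about algorithms, records have entries in $\mathbb Q$.

### C. Algebraic Tools

A *quadruple* is a finite-dimensional vector space with four ordered subspaces. A homomorphism of quadruples is a linear map sending each subspace into the corresponding one. For an $r\times r$ matrix $A$, let $Q(A)$ be the space of pairs of row vectors of length $r$, with subspaces
$$\{(x,0)\},\quad\{(0,x)\},\quad\{(x,x)\},\quad\{(x,xA)\}.$$
If $A$ and $A-I$ are invertible, any two of these are complementary.

**Lemma 1 (Four subspaces [8]).** *Over any field, every quadruple is isomorphic to $D\oplus Q(A)$, where $A$ and $A-I$ are invertible and $A$ may be empty. Here $D$ is a direct sum of members of an explicit list of quadruples given by $0$–$1$ matrices. The list has finitely many members in each dimension.*

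**Lemma 2.** *Let $\Bbbk$ be the field of real algebraic numbers.*

1. *(Tarski [14].) First-order sentences about the ordered field $\mathbb R$ are decidable, and they have the same truth value in $\Bbbk$.*
2. *(Ax–Kochen, Ershov [15].) First-order sentences about $\Bbbk((\delta))$, with a predicate for $\Bbbk[[\delta]]$ and constants in $\Bbbk(\delta)$, are decidable.*
3. *(Greenberg [16].) A finite polynomial system over $\hat O$ that is solvable modulo every $\delta^N$ is solvable in $\hat O$.*
4. *(Davis–Putnam–Robinson–Matiyasevich [17].) Every recursively enumerable $\Omega\subseteq\mathbb Z$ equals $\{z_0\in\mathbb Z:\exists z_1,\dots,z_k\in\mathbb Z,\ p(z_0,\dots,z_k)=0\}$ for some integer polynomial $p$.*

The constants in item 2 add nothing to the usual statement. Elements of $\Bbbk$ are definable, and every element of valuation one is the image of $\delta$ under an automorphism.

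## III. Conceptualization of Causal Structures and Problem Statement

### A. Causal Structures

**Definition 1 (Causal structure).** A structure $\Gamma$ on vector variables $w_1,\dots,w_n$ consists of arrows $j\to i$ with $j\ne i$, and a nonempty family $\mathcal S$ of *hidden sets* $S\subseteq\{1,\dots,n\}$. Cycles are allowed. A network with structure $\Gamma$ is a system
$$w_i=\sum_{j\to i}G_{ij}w_j+\sum_{S\ni i}J_{iS}v_S,\qquad i=1,\dots,n,\tag{2}$$
with free hidden inputs $v_S$ of any finite dimensions. The mechanisms $G_{ij}$ and $J_{iS}$ have entries in $\hat O$, and $I-G(0)$ must be invertible. Such a block matrix $G$ is called *admissible*.

**Definition 2 (Explanation).** The structure $\Gamma$ *explains* $\mathscr B$ if some network (2), started from rest, produces exactly $M\hat K^m$. It *explains $\mathscr B$ with finite order* if all mechanisms can be chosen over $O$.

For a finite-order network, this means that $\mathscr B$ is the controllable part of its observed behavior. The four structures of [1] are the following cases:

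- **(I)** hidden sets $\{\theta\},\{\psi\}$ and no arrow;
- **(II)** hidden set $\{\theta\}$ and the arrow $\theta\to\psi$;
- **(III)** hidden sets $\{\theta\},\{\psi\}$ and the arrow $\theta\to\psi$;
- **(IV)** hidden set $\{\theta,\psi\}$ and no arrow.

In [1], observed inputs are also required to be free. This is a separate rank condition on $M$.

**Definition 3 (Width).** A hidden set $S$ is *active* if some arrow starts in $S$ and ends outside it. A variable is *shielded* if it lies outside some active set. The *width* of $\Gamma$ is its number of shielded variables.

### B. Problem Formulation

Let $M_i$ be the block row of $M$ belonging to $w_i$. For admissible $G$, define
$$M_i^G=M_i-\sum_{j\to i}G_{ij}M_j,\qquad U_S(G)=\sum_{i\notin S}\operatorname{row}M_i^G,$$
$$W_S(G)=\{\xi\in\hat K^m: M_i^G\xi=0\text{ for all }i\notin S\}.$$
Thus $W_S(G)$ parametrizes the trajectories that need no hidden forcing outside $S$.

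**Lemma 3 (Splitting criterion).** *An admissible $G$ belongs to a network explaining $\mathscr B$ if and only if*
$$\sum_{S\in\mathcal S}W_S(G)=\hat K^m,\quad\text{or equivalently}\quad\bigcap_{S\in\mathcal S}U_S(G)=0.\tag{3}$$
*If such a $G$ has finite order, the $J_{iS}$ can be chosen polynomial.*

*Proof.* The two conditions agree because $U_S$ is the annihilator of $W_S$. Let $J_S$ be the block column of the $J_{iS}$, with zero blocks outside $S$.

If the network explains $\mathscr B$, then $(I-G)^{-1}J_S=MZ_S$ for some matrices $Z_S$ whose columns, together with $\ker M$, span $\hat K^m$. Both $\operatorname{im}Z_S$ and $\ker M$ lie in $W_S(G)$. This proves (3).

Conversely, let the columns of $Z_S$ span $W_S(G)$, and put $J_S=(I-G)MZ_S$. After scaling $Z_S$, this matrix has entries in $\hat O$. By (3), the network produces $M\hat K^m$. If $G$ is rational, choose $Z_S$ rational and clear denominators. ∎

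**Definition 4 (Horizon test).** The test with delay $d$ and horizon $N$ asks for an admissible $G$ and matrices $Z_S$ over $\hat O$ such that
$$\sum_S Z_S\equiv\delta^dI,\qquad M_i^GZ_S\equiv0\quad(i\notin S)\pmod{\delta^N}.\tag{4}$$
We say that $\Gamma$ *passes all horizons* if, for some $d\ge0$, this test is feasible for every $N$.

This is a fictitious control problem in the spirit of [1], although it is bilinear. Each column of $M$, started at time $d$, must be split into trajectories that are attributable to the separate hidden inputs for $N$ steps. Only the first $N$ coefficients of each unknown matter.

**Lemma 4.** *A structure passes all horizons if and only if it explains $\mathscr B$.*

*Proof.* If (3) holds, write $I=\sum_SZ_S$ with $\operatorname{im}Z_S\subseteq W_S(G)$, and multiply by a large power $\delta^d$. Conversely, apply Lemma 2(3) to the equations in (4) together with $u\det(I-G)=1$, where $u$ is a new unknown. An exact solution gives (3). ∎

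Our question is therefore whether a structure that explains $\mathscr B$ must explain it with finite order.

## IV. Finite-Order Mechanisms for Small Structures

If $S\subseteq S'$, then $W_S\subseteq W_{S'}$. Deleting $S$ changes neither (3) nor the set of admissible $G$, and it cannot increase the width. In this section we may therefore assume that no hidden set contains another.

Rational approximations of a solution $\hat G$ generally violate (3), since the spaces $U_S$ can grow. We instead approximate the row spaces of the $M_i^{\hat G}$ while preserving the dimensions of their sums.

**Lemma 5 (Approximating quadruples).** *Given rational subspaces $F_1,\dots,F_4\subseteq\hat K^{1\times m}$, one can construct a nonzero polynomial $e\in K[\lambda]$ with the following property. Suppose that subspaces $\hat R_i\subseteq F_i$ form a quadruple isomorphic to $D\oplus Q(\hat A)$, where $D$ is defined over $K$ and $e(\hat A)$ is invertible. Then $(\hat R_i)$ is a limit of rational quadruples $(R_i)$ satisfying*
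$$R_i\subseteq F_i,\qquad\dim\sum_{i\in I}R_i=\dim\sum_{i\in I}\hat R_i\quad\text{for all }I\subseteq\{1,2,3,4\}.$$
*The matrix $\hat A$ may be empty.*

*Proof.* Choose matrices $N_i$ over $K$ with left kernels $F_i$. A homomorphism from $Q(A)$ to $(F_i)$ is a pair of $r\times m$ matrices satisfying
$$\Phi_1N_1=0,\quad\Phi_2N_2=0,\quad(\Phi_1+\Phi_2)N_3=0,\quad(\Phi_1+A\Phi_2)N_4=0.$$
Regard the $2m$ columns of $[\Phi_1\ \Phi_2]$ as unknowns in the $K[\lambda]$-module $\hat K^r$, where $\lambda$ acts as $A$. The coefficient matrix of this system is a matrix over $K[\lambda]$ that does not depend on $A$. Let $e_1,\dots,e_s$ be its nonzero invariant factors. By the Smith normal form, the solution space has dimension
$$(2m-s)r+\sum_{j=1}^s\dim\ker e_j(A).$$

Put $e=\lambda(\lambda-1)e_1\cdots e_s$. The linear system describing homomorphisms from $D\oplus Q(A)$ to $(F_i)$ then has constant rank wherever $e(A)$ is invertible.

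Approximate $\hat A$ by matrices $A$ over $K$. By (F2), the given isomorphism onto $(\hat R_i)$ is a limit of homomorphisms $\varphi:D\oplus Q(A)\to(F_i)$ over $K$. Eventually $\varphi$ is invertible on the ambient space. Let $R_i$ be the images of the four subspaces. The dimensions of their sums do not depend on $A$, because any two subspaces of $Q(A)$ are complementary. ∎

From now on, put
$$P_i=\sum_{j\to i}\operatorname{row}M_j,\qquad F_i=P_i+\operatorname{row}M_i .$$
These subspaces are rational.

**Lemma 6 (Recovering mechanisms).** *Let an admissible $\hat G$ satisfy (3), and put $\hat R_i=\operatorname{row}M_i^{\hat G}$. Suppose that, for the shielded indices $i$, the $\hat R_i$ are limits of rational subspaces $R_i\subseteq F_i$ with*
$$\dim\sum_{i\notin S}R_i=\dim U_S(\hat G)\quad\text{for every active }S.$$
*Then $\hat G$ is a limit of admissible finite-order matrices satisfying (3).*

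*Proof.* We have $\hat R_i+P_i=F_i$. By (F1), eventually $R_i+P_i=F_i$. Let $\rho_i$ be convergent basis matrices of the $R_i$, and consider the linear system
$$M_i=\sum_{j\to i}G_{ij}M_j+X_i\rho_i$$
in the unknowns $G_{ij}$ and $X_i$. It is consistent, and the stacked matrix of the $M_j$ and $\rho_i$ has constant rank $\dim F_i$. The limit system has a solution with $G_{ij}=\hat G_{ij}$. Hence (F2) gives rational $G_{ij}\to\hat G_{ij}$ with $\operatorname{row}M_i^G\subseteq R_i$. For unshielded $i$, truncate $\hat G_{ij}$. Eventually $G$ is admissible and of finite order.

For active $S$, we have $U_S(G)\subseteq\sum_{i\notin S}R_i$, and the latter spaces converge to $U_S(\hat G)$.

For inactive $S$, no arrow enters the complement of $S$ from $S$. Thus $I-G$ is block triangular. The rows of $(I-G)M$ outside $S$ are then an invertible transformation of the rows of $M$ outside $S$. Hence $U_S(G)=U_S(0)=U_S(\hat G)$.

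By (F1), the intersection in (3) is eventually zero. ∎

**Theorem 7 (Four variables).** *Let $\Gamma$ have at most four variables, or width at most three. If $\Gamma$ passes all horizons, then it explains $\mathscr B$ with finite order. Moreover, given any explaining network and any $N$, the finite-order network can retain the first $N$ impulse-response coefficients of every $G_{ij}$.*

*Proof.* By Lemmas 3 and 4, some admissible $\hat G$ satisfies (3). We verify the hypothesis of Lemma 6 for any such $\hat G$. By Lemma 1 over $\hat K$, Lemma 5 applies to every quadruple whose summand $Q(A)$ is empty.

**Case 1: width at most three.** Complete the shielded $\hat R_i$ and their $F_i$ to quadruples by adding zero subspaces. All four subspaces of a nonempty $Q(A)$ are nonzero, so this summand is empty. Lemma 5 applies.

We may now assume that there are four variables and that all are shielded. In particular, no hidden set has four elements.

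**Case 2: at most one hidden set has three elements.** Sums and intersections respect direct sums of quadruples. Hence the condition
$$\bigcap_S\sum_{i\notin S}\hat R_i=0$$
holds in each summand. In $Q(A)$, any sum of two or more of the subspaces is the whole space. The displayed intersection is therefore either the whole space or one of its four subspaces. It follows that $Q(A)$ is empty, and Lemma 5 applies.

**Case 3: at least two hidden sets have three elements.** Suppose that their complements are $\{1\}$ and $\{2\}$. Every other hidden set contains both $1$ and $2$, since it is contained in neither of these two. Thus each sum $U_S$ uses indices only from $\{1,2\}$ or only from $\{3,4\}$. Apply Lemma 5 separately to $(\hat R_1,\hat R_2,0,0)$ and $(0,0,\hat R_3,\hat R_4)$, as in Case 1.

In every case, Lemmas 6 and 3 finish the proof. ∎

At width four, a summand $Q(A)$ can occur, and its eigenvalues may be forced to be irrational. This obstruction can still be detected.

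**Theorem 8 (Width four).** *There is an algorithm that takes a structure of width at most four and an identifiable record, and decides whether the structure explains the recorded behavior with finite order.*

*Proof.* Once the degrees of the entries of $G$ are bounded, admissibility and (3) are first-order conditions on finitely many real coefficients. By Lemma 2(1), we may take these coefficients in $\Bbbk$. In this proof, replace $\mathbb R$ by $\Bbbk$ in the definitions of $K,O,\hat K,\hat O$. Lemmas 5 and 6 keep their proofs.

Number the shielded variables from $1$ to $4$, adding zero subspaces if necessary. Compute the polynomial $e$ of Lemma 5 and factor it over $\Bbbk(\delta)$, which can be done effectively [18, Ch. 19].

List all quadruples $D=D_0\oplus Q(A_0)$ of dimension at most $m$, where $D_0$ is a sum of members of the list in Lemma 1, $A_0$ is in rational canonical form, and every irreducible factor of its characteristic polynomial divides $e$. This list is finite and computable.

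We claim that a finite-order explanation exists if and only if the following holds for some listed $D$:

> There are an admissible $\hat G$ over $\hat O$ satisfying (3), and a matrix $\hat A$ over $\hat K$ with $e(\hat A)$ invertible, such that $(\operatorname{row}M_i^{\hat G})_{i\le4}\cong D\oplus Q(\hat A)$.

Sufficiency follows from Lemmas 5, 6 and 3. For necessity, apply Lemma 1 over $K$ to the quadruple of a finite-order solution. Primary decomposition splits its matrix $A$ into a block $A_0$ of the listed kind and a block on which $e$ is invertible.

For each $D$, the size of $\hat A$ is fixed. The displayed assertion is therefore a first-order sentence, which Lemma 2(2) decides. ∎

**Remark 1.** If $\theta\to\psi$ is the only arrow, then $\theta$ belongs to every active set. Thus Theorem 8 covers all one-arrow structures on at most five variables.

## V. Counterexamples and Further Discussions

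### A. Five variables can force infinite order

Consider a scalar variable $\eta$ and two-dimensional variables $\theta,\psi,a,b$. Let $\Gamma_5$ have the arrows $\theta\to\eta\to\psi$ and the hidden sets
$$\{\theta,a\},\quad\{\theta,b\},\quad\{\theta,\psi\},\quad\{\eta,\psi,a\},\quad\{\eta,\psi,b\}.$$
Only the first three are active, so the width is four. Let $\mathscr B_5$ have free signals $\xi=(\theta,\eta,\psi)$ and satisfy
$$a=\psi+\theta+\varepsilon\eta,\qquad b=\psi+T\theta,\qquad
\varepsilon=\begin{bmatrix}0\\1\end{bmatrix},\quad T=\begin{bmatrix}0&1\\4+\delta&0\end{bmatrix}.$$
This system has order one: its only state is $\theta_1(t-1)$.

**Theorem 9 (Five variables).** *The structure $\Gamma_5$ explains $\mathscr B_5$ by mechanisms with exponentially decaying impulse responses, and hence passes all horizons. It does not explain $\mathscr B_5$ with finite order.*

*Proof.* Write $G_1$ and $G_2$ for the mechanisms on the two arrows. The last two hidden sets give the lines $\{\theta=0,\psi=0\}$ and $\{\theta=0,\psi=-\varepsilon\eta\}$. Their sum is $\{\theta=0,\psi_1=0\}$. Therefore (3) holds exactly when the other three spaces jointly project onto all values of $(\theta_1,\theta_2,\psi_1)$. These spaces are defined by $\eta=G_1\theta$ together with
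$$\begin{aligned}
W_{\{\theta,a\}}&:\quad\psi=G_2\eta,&&T\theta=-G_2\eta,\\
W_{\{\theta,b\}}&:\quad\psi=G_2\eta,&&\theta=-(G_2+\varepsilon)\eta,\\
W_{\{\theta,\psi\}}&:\quad\psi=-T\theta,&&(T-I)\theta=\varepsilon\eta .
\end{aligned}\tag{5}$$

**No finite-order explanation.** Suppose that rational $G_1,G_2$ satisfy (3). Both $T$ and $T-I$ are invertible, so a vector in any space of (5) is determined by its $\eta$-coordinate. Each space has dimension at most one, and hence all three must be lines. Normalize their generators by $\eta=1$, and call their $\theta$-coordinates $x,y,z\in K^2$, respectively. Then
$$y-z=-G_2-\varepsilon-z=T(x-z).$$
Since $G_1x=G_1y=G_1z=1$, both $x-z$ and $T(x-z)$ lie on the line $\ker G_1$. The matrix $T$ has no eigenvector over $K$, because $4+\delta$ is not a square in $K$. Thus $x=y=z$. The three spaces then span only one direction of $\theta$, a contradiction.

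**A stable explanation.** Put $\rho=\sqrt{4+\delta}\in\hat O$, with $\rho(0)=2$, and take
$$G_1=(1+\rho)\begin{bmatrix}\rho&-1\end{bmatrix},\qquad G_2=\begin{bmatrix}0\\-\rho/(1+\rho)\end{bmatrix}.$$
After substituting $\eta=G_1\theta$, the right-hand equations in (5) say that $\theta$ lies in the kernel of, respectively,
$$\begin{bmatrix}0&1\\0&\rho\end{bmatrix},\qquad\begin{bmatrix}1&0\\\rho&0\end{bmatrix},\qquad\begin{bmatrix}1&-1\\\rho&-\rho\end{bmatrix}.$$
The three spaces therefore have generators with $(\theta_1,\theta_2,\psi_1)$ equal to $(1,0,0)$, $(0,1,0)$ and $(1,1,-1)$. These are independent, so (3) holds.

The matrices $G_1,G_2$ and the generators of all five lines are analytic for $|\delta|<4$. So are the $J_S$ constructed from them in Lemma 3. All impulse responses thus decay exponentially. ∎

### B. Six variables make the question undecidable

We need two encodings. The first adapts Denef's construction [11] to causal transfer functions.

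**Lemma 10.** *Let $\Omega\subseteq\mathbb Z$ be recursively enumerable. There is a finite system $\Sigma_c$ in unknowns $x_1,\dots,x_\kappa$, consisting of $x_1=\delta$, $x_2=c$, products $x_ix_j=x_k$, and affine equations with integer coefficients, such that for every real $c$:*

1. *$\Sigma_c$ is solvable in $\hat O$;*
2. *if $\Sigma_c$ is solvable in $O$, then $c\in\Omega$;*
3. *if $c\in\Omega$, then $\Sigma_c$ is solvable in $\mathbb R[\delta]$.*

*Proof.* **Step 1: integers as initial values.** Put $g(\delta)=1+\delta+\delta^2$. The elliptic curve $y^2=\delta g(\delta)$ has the nonintegral $j$-invariant $2048/3$, so it has no complex multiplication. Every morphism from the curve to itself is therefore a translate of a multiplication map $[\nu]$, with $\nu\in\mathbb Z$, and pulls $d\delta/y$ back to $\nu\,d\delta/y$ [19]. Consider
$$g(\delta)Y^2=X\,g(\delta X).\tag{6}$$

A solution in $O$ with $Y\ne0$ defines a nonconstant morphism $(\delta,y)\mapsto(\delta X,yY)$. Hence $(\delta X)'=\nu Y$ for an integer $\nu$. At $\delta=0$, this identity and (6) give
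$$Y(0)^2=X(0)=\nu Y(0).$$
Thus $Y(0)$ is an integer for every solution in $O$.

Conversely, let $\nu$ be odd. The map $[\nu]$ commutes with negation, fixes the two-torsion point $(0,0)$, and is unramified. It therefore has the form $(\delta X,yY)$ with $X,Y\in K$ and $X$ a unit of $O$. Then $Y=(\delta X)'/\nu$ lies in $O$, and $Y(0)=\nu$. The solution $X=Y=0$ gives the value zero. Consequently, the sums of two values $Y(0)$ are exactly the integers.

**Step 2: the system.** Take $p(z_0,\dots,z_k)$ from Lemma 2(4). By adding a variable, we may assume that $p$ has the factor $2z_k-1$. This does not change the set it defines. For each $i$, require $z_i$ to be the sum of the $Y$-coordinates of two solutions of (6). Also require
$$z_0-c=\delta h_0,\qquad p(z_0,\dots,z_k)=\delta h_1,$$
with new unknowns $h_0,h_1$. By Step 1, this system is solvable in $O$ exactly when $c\in\Omega$.

In $\hat O$, Hensel's lemma solves (6) for $X$ given any $Y$. We can thus take $z_0=c$ and $z_k=1/2$ to solve the system for every real $c$.

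**Step 3: polynomial solutions.** Replace each unknown $u$ by $u/(1+\delta h)$, with one new unknown $h$, and clear denominators. Since $1+\delta h$ is a unit, solvability in $O$ and in $\hat O$ is unchanged. Any solution in $O$ has a common polynomial denominator with constant term one, and so yields a polynomial solution of the new system. Finally, introduce unknowns for $\delta$, for $c$, and for all intermediate products. ∎

**Lemma 11.** *For $j=1,\dots,5$, there are matrices $A_j,B_j,C_j,D_j$, integral except for one entry $-\delta$ and one entry $-c$ of $A_5$, such that the equations*
$$A_j+C_jY_j=H(B_j+D_jY_j),\qquad j=1,\dots,5,\tag{7}$$
*in the unknown matrices $H,Y_1,\dots,Y_5$ have the following properties.*

1. *A solution of $\Sigma_c$ in $\mathbb R[\delta]$ or $\hat O$ gives a solution of (7) over the same ring.*
2. *A solution of (7) with $H$ over $O$ and the $Y_j$ over $\hat K$ gives a solution of $\Sigma_c$ in $O$.*
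3. *For each $j$, the equation $B_ju+D_js=0$ implies $u=0$.*

*Proof.* Let $Y_5$ have two columns and rows $p_i,q_i$, for $i\le\kappa$. Impose the following row equations, each with its own scalar multiplier $h$:
$$\begin{aligned}
&p_i=h(1,0),\quad q_i=h(0,1),\quad p_i+q_i=h(1,1)&&\text{for each }i,\\
&p_i+q_k=h\big((1,0)+q_j\big)&&\text{for each equation }x_ix_j=x_k,\\
&\textstyle(\alpha_0,0)+\sum_i\alpha_ip_i=h(0,0)&&\textstyle\text{for each equation }\alpha_0+\sum_i\alpha_ix_i=0 .
\end{aligned}$$
The last line includes $x_1-\delta=0$ and $x_2-c=0$. The first line says that $p_i=(x_i,0)$ and $q_i=(0,x_i)$, where $x_i$ is one of the multipliers. The other lines then express exactly $\Sigma_c$. Conversely, given a solution of $\Sigma_c$, every multiplier can be chosen to be zero or one of the $x_i$.

If there are $r$ row equations, they take the form $A+CY_5=X(B+DY_5)$, with $X$ an unknown diagonal $r\times r$ matrix. Append $r$ zero rows to $A,B,C,D$ to obtain $A_5,B_5,C_5,D_5$.

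For $j=1,\dots,4$, put $A_j=D_j=0$, and let $B_j=C_j$ be, in order,
$$\operatorname{col}(I,0),\quad\operatorname{col}(0,I),\quad\operatorname{col}(I,I),\quad\operatorname{col}(I,\Lambda),\qquad\Lambda=\operatorname{diag}(1,\dots,r).$$
The first three equations of (7) force $H=\operatorname{diag}(X,X)$. The fourth forces $X\Lambda=\Lambda X$, so $X$ is diagonal. Conversely, any diagonal $X$ satisfies these four equations with $Y_j=X$. This proves items 1 and 2.

For item 3, note that $B_j$ is injective and $D_j=0$ when $j\le4$. The matrix $B_5$ has rows $(1,0)$ and $(0,1)$ at positions where $D_5$ has zero rows. ∎

Now take six variables $\theta,\psi,a_1,a_2,a_3,a_4$. Put $\pi_0=\{1,2\}$, and let $\pi_1,\dots,\pi_5$ be the other two-element subsets of $\{1,2,3,4\}$. Identifying $k$ with $a_k$, use the hidden sets
$$\{\theta,\psi\}\cup\pi_0,\qquad\{\theta\}\cup\pi_j,\qquad\{\psi\}\cup\pi_j\qquad(j=1,\dots,5).$$
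Let $\Gamma_\to$ have the single arrow $\theta\to\psi$, and let $\Gamma_\leftarrow$ have the single arrow $\psi\to\theta$. Both have width five.

**Theorem 12 (Six variables).** *Let $\Omega\subseteq\mathbb Z$ be recursively enumerable. There is a family of first-order behaviors $\mathscr B_c$, with fixed dimensions and integer coefficients apart from one real gain $c$, such that:*

1. *$\Gamma_\leftarrow$ explains every $\mathscr B_c$ with finite order;*
2. *$\Gamma_\to$ passes all horizons for every $\mathscr B_c$;*
3. *$\Gamma_\to$ explains $\mathscr B_c$ with finite order if and only if $c\in\Omega$. In that case, finite impulse responses suffice.*

*Consequently, no algorithm decides from an identifiable record whether $\Gamma_\to$ explains it with finite order.*

*Proof.* **The behavior.** For $j=1,\dots,5$, take free signals $u_j$ and $s_j$ whose dimensions are the numbers of columns of $B_j$ and $D_j$. For each $i\in\pi_0$ and $k\in\pi_j$, take a further free signal $f_j^{ik}$ of the same dimension as $s_j$. Together these signals form $\xi$. Put
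$$\theta=\sum_j(B_ju_j+D_js_j),\qquad\psi=\operatorname{col}\Big(\sum_j(A_ju_j+C_js_j),\ \theta\Big).$$
The other four variables are defined by stacking components. For all $j$, $i\in\pi_0$ and $k\in\pi_j$,
$$a_k\text{ contains }u_j\text{ and }f_j^{ik},\qquad a_i\text{ contains }s_j-f_j^{ik}.\tag{8}$$
Only one entry of $M$ involves $\delta$, so one state suffices.

Call $\xi$ *supported on* $\pi_l$ if $a_k=0$ for all $k\notin\pi_l$. For such a vector and any $j\in\{1,\dots,5\}$ with $j\ne l$, we claim that
$$u_j=0,\qquad\text{and, if }l\ge1,\text{ also }s_j=0.\tag{9}$$
Indeed, choose $k\in\pi_j\setminus\pi_l$. Then $a_k=0$ gives $u_j=0$ and $f_j^{ik}=0$ for both $i\in\pi_0$. If $l\ge1$, choose $i\in\pi_0\setminus\pi_l$. Then $a_i=0$ gives $s_j=f_j^{ik}=0$.

**From an explanation to (7).** Suppose that $\Gamma_\to$ satisfies (3) with a finite-order mechanism $\operatorname{col}(H,H')$ on its arrow. Fix $j\ge1$. By (9), only the spaces $W_S$ for $S=\{\theta\}\cup\pi_j$ and $S=\{\psi\}\cup\pi_j$ can contain vectors with $u_j\ne0$.

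In the second space, $0=\theta=B_ju_j+D_js_j$, so $u_j=0$ by Lemma 11(3). The first space must therefore project onto all values of $u_j$. Its vectors satisfy
$$A_ju_j+C_js_j=H(B_ju_j+D_js_j).$$
Choose vectors whose $u_j$-coordinates are the standard basis vectors, and use their $s_j$-coordinates as the columns of $Y_j$. This solves (7). By Lemmas 11 and 10, $c\in\Omega$.

**From (7) to an explanation.** Two kinds of vectors lie in $\sum_SW_S$ for either arrow and any mechanism.

- A vector whose only nonzero block is $f_j^{ik}$ has $\theta=\psi=0$ and is supported on a pair containing $i$ and $k$.
- A vector whose only nonzero block is $s_j$ is supported on $\pi_0$, so it lies in $W_{\{\theta,\psi\}\cup\pi_0}$.

To prove (3), it remains to generate each block $u_j$ modulo these vectors.

Given a solution of (7), put $\operatorname{col}(H,I)$ on the arrow $\theta\to\psi$. For arbitrary $u_j$, set $s_j=f_j^{ik}=Y_ju_j$ for all $i\in\pi_0$ and $k\in\pi_j$, and set all other blocks to zero. By (8), this vector is supported on $\pi_j$. By (7), it satisfies $\psi=\operatorname{col}(H,I)\theta$. It therefore lies in $W_{\{\theta\}\cup\pi_j}$, and (3) follows. Lemmas 10, 11, 3 and 4 now give items 2 and 3.

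**The reversed arrow.** Use the mechanism $[0\ \ I]$. The identity $\theta=[0\ \ I]\psi$ holds for every $\xi$. Hence every vector whose only nonzero block is $u_j$ lies in $W_{\{\psi\}\cup\pi_j}$. This proves item 1.

**Undecidability.** Choose a nonrecursive $\Omega$. Given $c\in\mathbb Z$, apply a unit impulse to each channel of $\xi$ in turn, with three zeros before and after each impulse. The resulting integer record spans all trajectories of length two. Since the lag is one, the record is identifiable. An algorithm for $\Gamma_\to$ would thus decide $\Omega$. ∎

**Remark 2.** For nonrecursive $\Omega$, no computable function of $c\in\Omega$ bounds the least order of a mechanism $\theta\to\psi$ explaining $\mathscr B_c$. Such a bound would make item 3 decidable by Lemma 2(1). The observed system nevertheless has order one for every $c$.

**Remark 3.** Theorem 3 of [1] gives sufficient conditions under which a causal direction can be discovered. For the pair $\Gamma_\to,\Gamma_\leftarrow$, no necessary and sufficient condition can be checked by an algorithm. Indeed, the data of $\mathscr B_c$ single out $\psi\to\theta$ among finite-order explanations exactly when $c\notin\Omega$. This remains true if mechanisms must be stable, since the explanations in items 1 and 3 have finite impulse responses.

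## VI. Conclusion and Discussion

Consistency over all finite horizons guarantees a finite-order explanation for every structure on $n$ variables if and only if $n\le4$. For $n>5$, the counterexample extends by adding isolated variables that are identically zero. The existence of a finite-order explanation is decidable up to width four and undecidable at width five. For one-arrow structures, it is decidable up to five variables and undecidable at six.

These results concern exact data, and we make no efficiency claim for the algorithm of Theorem 8. Decidability for structures with five variables and width five is not settled here. It is also natural to ask whether the approximation in Theorem 7 can preserve stability.

## References

[1] Y. Liu, S. Huang, Z. Li, X. Yang, and W. Mei, "Discovering mechanistic causality from time series: A behavioral-system approach," arXiv:2505.01226, 2025.

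[2] J. Gonçalves and S. Warnick, "Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, "Identifiability of linear dynamic networks," *Automatica*, vol. 89, 2018.

[4] L. Lessard, M. Kristalny, and A. Rantzer, "On structured realizability and stabilizability of linear systems," arXiv:1212.1839, 2012.

[5] A. Megretski, "H-infinity optimal decentralized matching model is not always rational," arXiv:1305.5856, 2013.

[6] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross, "Semidefinite tests for latent causal structures," arXiv:1701.00652, 2017.

[7] J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz, "On the complexity of identification in linear structural causal models," arXiv:2407.12528, 2024.

[8] G. Medina and A. Zavadskij, "The four subspace problem: An elementary solution," *Linear Algebra Appl.*, vol. 392, 2004. The classification goes back to Nazarova (1967) and to Gelfand and Ponomarev (1970).

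[9] C. M. Ringel, "Quiver Grassmannians for wild acyclic quivers," *Proc. Amer. Math. Soc.*, vol. 146, 2018.

[10] Y. Shitov, "How hard is the tensor rank?" arXiv:1611.01559, 2016.

[11] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, 1978.

[12] J. C. Willems, "Paradigms and puzzles in the theory of dynamical systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[13] I. Markovsky and F. Dörfler, "Identifiability in the behavioral setting," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

[15] J. Ax and S. Kochen, "Diophantine problems over local fields: III. Decidable fields," *Ann. of Math.*, vol. 83, 1966; Yu. L. Ershov, "On the elementary theory of maximal normed fields," *Soviet Math. Dokl.*, vol. 6, 1965.

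[16] M. J. Greenberg, "Rational points in Henselian discrete valuation rings," *Publ. Math. IHÉS*, vol. 31, 1966.

[17] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[18] M. D. Fried and M. Jarden, *Field Arithmetic*, 3rd ed. Springer, 2008.

[19] J. H. Silverman, *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009, Ch. III and App. C.11.
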